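# A Connectivity Bound for Mean Activity in Sparse Directed Neural Networks, and a Counterexample to the Spectral-Gap Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical solutions of dynamical mean-field theory suggest that neural networks on sparse directed graphs lose their mean activity where the spectral gap of the interaction matrix closes. Here we test this criterion rigorously in the limit of infinite size. For any bounded, odd, Lipschitz activation, we prove that the mean activity decays to zero if $c\eta\le1$, where $c>1$ is the mean degree and $\eta$ is the mean squared bias of the sign of a coupling, given its modulus. For $\pm J$ couplings this is exactly the gapless region. For the tanh model with Gaussian couplings of fixed mean $\mu_J>1$ and small variance $\sigma_J^2$, the gap criterion fails. On Poisson and geometric networks started from a positive uniform state, persistent mean activity first appears at $c-1=\exp[-\Theta(\mu_J^2/\sigma_J^2)]$, whereas the predicted gap line is $c-1=\sigma_J^2/\mu_J^2$. For networks with indegrees one and three, we determine the leading exponent and find that it matches the lower bound.

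---

***Introduction.*** The rate model of a random neural network [1] consists of $N$ synaptic currents obeying

$$\dot x_i=-x_i+\sum_{j=1}^N C_{ij}J_{ij}\,\phi(x_j). \tag{1}$$

Here $C_{ij}\in\{0,1\}$ encodes a directed random graph of finite mean degree $c$. The couplings $J_{ij}$ are independent, with mean $\mu_J$ and variance $\sigma_J^2$, and the standard activation is $\phi=\tanh$. We ask how large $c$ must be for the mean activity $m(t)$ to survive at long times.

Metz [2] derived the dynamical mean-field theory (DMFT) of Eq. (1) at finite $c$, which has since been extended to reciprocal edges [3]. The phase diagram in [2] contains a chaotic phase with zero mean activity, called phase III. Numerical evidence places its boundary with the phase of nonzero mean activity on the line

$$c_{\rm gap}=1+\sigma_J^2/\mu_J^2. \tag{2}$$

On this line, the outlier $c\mu_J$ meets the bulk radius $\sqrt{c(\mu_J^2+\sigma_J^2)}$ computed in [4]. We call $c\le c_{\rm gap}$ the gapless region, and we use no spectral result beyond this definition. Reference [2] notes a slight deviation from the gap criterion in the dense limit [5]. We know of no rigorous result locating this boundary at finite $c$.

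For Ising spins with parallel updates on directed graphs, the magnetization obeys a closed one-dimensional map, which settles the analogous question [6]. For nonreciprocal Ising models on lattices, a gauge argument gives a percolation bound on the ordered phase [7]. In Eq. (1), by contrast, the order parameter is a probability law on entire, possibly chaotic, trajectories.

In this Letter we prove a lower bound on $c$ that requires no knowledge of these trajectories. We show that it reduces to Eq. (2) for binary couplings. We then show that, for Gaussian couplings near the percolation threshold, mean activity survives exponentially far below Eq. (2), on the scale set by our bound.

Two classical ideas enter the proofs. The lower bound adapts the information contraction behind the Kesten–Stigum threshold for broadcasting on trees [8] and the Evans–Schulman bound for noisy circuits [9]. The link between broadcasting and random signs goes back to spin glasses on trees [10]. The counterexample uses von Neumann's error correction by three-input majorities [11]. Our task is to show that the network, with its random weights and continuous states, performs this correction by itself and for all times.

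***Sparse directed networks.*** Let the indegree $k$ have distribution $p_k$, with mean $1<c<\infty$ and generating function $G$. As in the main text of [2], indegrees and outdegrees are independent. The couplings satisfy $0<\mathbb EJ^2<\infty$. The initial values are i.i.d., integrable, and independent of the network. The activation $\phi$ is odd, bounded and Lipschitz. By rescaling $J$, we may assume that $|\phi|\le1$ and that the Lipschitz constant is at most one.

The DMFT equation of [2] states that the path-probability $\mathcal P$ is the law of the solution of

$$\dot x=-x+\sum_{j=1}^kJ_j\,\phi(x_j), \tag{3}$$

where $x_1,x_2,\dots$ have law $\mathcal P$, and $x(0)$, $k$, the $J_j$ and the $x_j$ are independent. This equation has a unique solution. All our results concern $m(t)=\mathbb E\,x(t)$, so $N\to\infty$ is taken before $t\to\infty$. Complete proofs are in the Supplemental Material.

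***Lower bound through DMFT.*** Define

$$\theta(|J|)=\mathbb E\big[\operatorname{sgn}J\,\big|\,|J|\big],\qquad \eta=\mathbb E\,\theta(|J|)^2. \tag{4}$$

The number $\eta$ does not change when all couplings are multiplied by a positive gain.

**Theorem 1.** *If $c\eta\le1$, then $m(t)\to0$, uniformly over initial laws with $\mathbb E|x(0)|$ bounded by any fixed constant. If $c\eta<1$, the decay is exponential.*

The proof follows the squared Hellinger distance between a path law and its mirror image under $x\to-x$. Once the initial condition is removed, each iteration of Eq. (3) multiplies this distance by at most $c\eta$.

Since $\mu_J=\mathbb E[|J|\theta]$, the Cauchy–Schwarz inequality gives, for $\mu_J\neq0$,

$$1/\eta\le c_{\rm gap}, \tag{5}$$

with equality exactly when $\theta$ is proportional to $|J|$. Equality holds for binary couplings, and there the bound is optimal in the following sense. Let $\mathcal M(t)$ be the supremum of $|m(t)|$ over uniform initial states $x(0)=x_0\in[-1,1]$.

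**Theorem 2.** *Let $\phi=\tanh$ and $\mathbb Ek^2<\infty$. Let $J=\pm g$ with probabilities $(1\pm\theta)/2$, where $0<\theta\le1$, so that $c_{\rm gap}=\theta^{-2}$.*

*(i) If $c\le c_{\rm gap}$, then $\mathcal M(t)\to0$ for every gain $g>0$.*

*(ii) If $c>c_{\rm gap}$, then $\inf_t\mathcal M(t)>0$ for every $g$ in the nonempty interval $\big(1/(c\theta),\,1/\sqrt c\big)$.*

Part (ii) is a nonlinear form of the outlier instability discussed in [2]. The initial value that witnesses it depends on $t$.

***Phase diagram for Gaussian couplings.*** Now let $J$ be Gaussian with $\mu_J>0$, and put $\beta=\mu_J^2/\sigma_J^2$. Then $\theta=\tanh(\mu_J|J|/\sigma_J^2)$, so $\eta\le\mathbb E[\theta\,\mu_J|J|/\sigma_J^2]=\beta$. Hence

$$c_{\rm gap}-1\le1/\eta<c_{\rm gap}. \tag{6}$$

Theorem 1 therefore proves that the mean activity vanishes in the gapless region, except possibly in a strip of width at most one in $c$.

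It also corrects the description of phase III in [2], where $m(t)$ is reported to oscillate with positive temporal variance. At the parameters of Fig. 4(a) of that paper, namely $c=2.5$, $\mu_J=1/3$ and $\sigma_J=2$, we have $c\eta<0.07$. The exact $m(t)$ thus decays exponentially, and the persistent oscillations are not a property of Eq. (3). This does not exclude chaos of individual neurons.

The remaining strip matters most near $c=1$. Let $S$ be the survival probability of the branching process with offspring law $p_k$. Besides the Poisson and geometric indegrees studied in [2], we consider the *ternary* law $p_3=(c-1)/2$, $p_1=1-p_3$.

**Theorem 3.** *Let $\phi=\tanh$, let $J$ be Gaussian with fixed mean $\mu_J>1$, and fix a uniform initial state $x_0>0$. Set $a=1/6$ for Poisson or geometric indegrees and $a=1/2$ for ternary indegrees. Fix $0<\delta<a$. There is $\kappa=\kappa(\mu_J)>0$ such that, for all sufficiently small $\sigma_J$ and all $c$ with*

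$$e^{-(a-\delta)\beta}\le c-1\le\sigma_J, \tag{7}$$

*we have $\liminf_{t\to\infty}m(t)\ge\kappa S>0$.*

The gapless interval is $0<c-1\le1/\beta$. Equation (7) covers all of it except an exponentially small fraction, so Eq. (2) is not the boundary of phase III. This applies in particular to Poisson indegrees with $\mu_J=3/2$, a case studied in [2].

Let $c_{\rm ord}$ be the infimum of the $c>1$ for which $m(t)$ does not tend to zero. Since $0\le\theta\le1$, we have $\eta\le\mathbb E\theta=1-2\mathbb P(J<0)$. Theorem 1 then gives $c_{\rm ord}-1\ge2\mathbb P(J<0)$. In the setting of Theorem 3 we conclude that, as $\sigma_J\to0$,

$$e^{-(1/2+o(1))\beta}\le c_{\rm ord}-1\le e^{-(a-o(1))\beta}. \tag{8}$$

The onset of mean activity thus has an essential singularity at $\sigma_J=0$. For ternary indegrees, the exponent given by Theorem 1 is exact (Table I).

| Indegrees | Lower bound | Upper bound | Gap criterion |
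|---|---|---|---|
| Poisson, geometric | $e^{-\beta/2}$ | $e^{-\beta/6}$ | $1/\beta$ |
| Ternary | $e^{-\beta/2}$ | $e^{-\beta/2}$ | $1/\beta$ |

*Table I. Bounds on $c_{\rm ord}-1$ as $\sigma_J\to0$ at fixed $\mu_J>1$, up to factors $e^{o(\beta)}$.*

The mechanism is as follows. Near percolation, the network consists of long chains joined at rare junctions. A long chain erases the amplitude of its input and keeps the sign. A cluster of junctions with positive couplings therefore acts as an odd monotone function of signs. Such a function either copies one input or tolerates any single error, so it cannot amplify a small error probability. Balanced three-input junctions reduce that probability, and they prevail when negative couplings are rare enough.

***Conclusions.*** We have shown that persistent mean activity in Eq. (3) requires $c\eta>1$. This condition is the gap condition for binary couplings. For Gaussian couplings near percolation it is exponentially weaker, and mean activity does survive on the exponential scale that it predicts.

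Several questions remain. The exponents in Eq. (8) do not match for Poisson and geometric indegrees. We have not decided whether the state in Theorem 3 is a fixed point or is chaotic. Finally, Theorem 3 is asymptotic, so it neither locates the transition at moderate $c$ nor conflicts with the numerical data obtained there.

---

# Supplemental Material

## I. Introduction

We first represent Eq. (3) on a tree and record two estimates. Sections II, III and IV then prove Theorems 1, 2 and 3. We write $\mu,\sigma$ for $\mu_J,\sigma_J$, and set $\ell=\max\{1,c\,\mathbb E|J|\}$.

Take a Galton–Watson tree with root $o$ and offspring law $p_k$. The children $\partial v$ of a node $v$ are its inputs, and $J_w$ is the coupling from $w$ to its parent. Consider

$$x_v(t)=e^{-t}x_v(0)+\int_0^te^{-(t-s)}\sum_{w\in\partial v}J_w\phi(x_w(s))\,ds. \tag{S1}$$

Let $Z_D$ be the sum, over all paths of length $D$ from the root, of the product of the $|J_w|$ along the path. Then $\mathbb EZ_D\le\ell^D$. By iterating Eq. (S1), any change of the trajectories at depth $D$ changes $x_o(t)$ by at most

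$$2Z_Dt^D/D!. \tag{S2}$$

Let $x^{[D]}$ be the solution with the nodes at depth $D$ frozen at their initial values. The bound (S2) is almost surely summable in $D$, so $x^{[D]}$ converges locally uniformly to the unique solution of Eq. (S1). The law of $x_o$ solves Eq. (3). Iterating Eq. (3) $D$ times and using (S2) shows that there is no other solution. Averaging Eq. (3) gives

$$\dot m=-m+c\mu\,\psi,\qquad\psi(t)=\mathbb E\,\phi(x(t)). \tag{S3}$$

For the second estimate, let $\Lambda\ge1$, and suppose that $d_0=0$ and

$$d_{n+1}(t)\le\alpha e^{-t}+\Lambda\int_0^te^{-(t-s)}d_n(s)\,ds.$$

Induction on $n$ gives

$$d_n(t)\le\alpha e^{-t}\sum_{j<n}\frac{(\Lambda t)^j}{j!}\le\alpha(2\Lambda)^ne^{-t/2}. \tag{S4}$$

## II. Contraction of the asymmetry of path laws

For a law $P$ on continuous paths, let $\bar P$ be its image under $x\mapsto-x$. The affinity of two laws is $\int\sqrt{dP\,dQ}$, and we define

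$$h(P)=1-\int\sqrt{dP\,d\bar P}.$$

We use three standard facts. Affinity is multiplicative for product laws. It does not decrease when the same measurable map is applied to both laws. The total variation distance between $P$ and $\bar P$ is at most $\sqrt{2h(P)}$.

Let $\mathcal TP$ be the law of the solution of Eq. (3) with $x(0)=0$ and inputs of law $P$.

**Lemma 1.** $h(\mathcal TP)\le1-G(1-\eta h(P))\le c\eta\,h(P)$.

*Proof.* Put $y_j=\operatorname{sgn}(J_j)x_j$, using an independent fair sign if $J_j=0$. Let $\nu=(P+\bar P)/2$, and write $dP=(1+X)d\nu$ and $d\bar P=(1-X)d\nu$.

Given $|J_j|$, the laws of $y_j$ and $-y_j$ have densities $1+\theta X$ and $1-\theta X$ with respect to $\nu$. The function $v\mapsto1-\sqrt{1-v}$ is convex and vanishes at zero. Their affinity therefore satisfies

$$\int\sqrt{1-\theta^2X^2}\,d\nu\ge1-\theta^2h(P).$$

Averaging over $k$ and the moduli, the lists $(k,(|J_j|,y_j)_{j\le k})$ and $(k,(|J_j|,-y_j)_{j\le k})$ have laws with affinity at least $G(1-\eta h(P))$.

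Since $\phi$ is odd, $J_j\phi(x_j)=|J_j|\phi(y_j)$. The same map thus sends the first list to $x$ and the second to $-x$. This proves the first inequality. The second follows from convexity of $G$. ∎

*Proof of Theorem 1.* Let $x^{(n)}$ be the root trajectory obtained by setting the initial values at depths less than $n$ to zero. The trajectories at depth $n$ are unchanged, so $x^{(n)}$ has law $\mathcal T^n\mathcal P$.

Define $h_0=1$ and $h_{n+1}=1-G(1-\eta h_n)$. Lemma 1 gives $h(\mathcal T^n\mathcal P)\le h_n\le(c\eta)^n$. We also have $h_n\to0$ when $c\eta=1$. Indeed, $c>1$ makes $G$ strictly convex, so $1-G(1-\eta h)<h$ for $0<h\le1$.

Because $\phi$ is odd and bounded by one, $|\mathbb E\phi(x^{(n)}(t))|\le\sqrt{2h_n}$. The functions $d_n(t)=\mathbb E|x_o(t)-x^{(n)}(t)|$ satisfy the hypothesis of (S4), with $\alpha=\mathbb E|x(0)|$ and $\Lambda=\ell$. Taking $n=\lfloor t/(4\ln(2\ell))\rfloor$, we obtain

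$$|\psi(t)|\le\sqrt{2h_n}+e^{-t/4}\,\mathbb E|x(0)|.$$

Both claims now follow from Eq. (S3). ∎

## III. Binary couplings

*Proof of Theorem 2.* Part (i) is Theorem 1 with $\eta=\theta^2$.

For part (ii), put $\omega=c\mu-1>0$ and $\rho=g\sqrt c<1$. Let $\|\cdot\|$ be the $L^2$ norm. For $x_0>0$, define

$$y(t)=x_0e^{\omega t},\qquad R(t)=\sup_{s\le t}\frac{\|x(s)\|}{y(s)}.$$

The function $R$ is continuous, with $R(0)=1$.

Since $|z-\tanh z|\le z^2$, we have $|\psi-m|\le R^2y^2$. Equation (S3) reads $\dot m=\omega m+c\mu(\psi-m)$. Integrating it gives

$$\max\{|m-y|,\,|\psi-y|\}\le C_0R^2y^2,\qquad C_0=1+c\mu/\omega. \tag{S5}$$

The input $I=\sum_{j\le k}J_j\tanh x_j$ satisfies

$$\|I\|^2=\rho^2\|\tanh x\|^2+B^2\psi^2,\qquad B=\mu\sqrt{\mathbb E\,k(k-1)}.$$

Thus $\|I\|\le\rho\|x\|+B|\psi|$, and Eq. (S1) yields

$$R\le1+B+\rho R+BC_0R^2y.$$

Set $R_0=(2+B)/(1-\rho)$ and $y_0=[2(1+B)C_0R_0^2]^{-1}$. If $y\le y_0$ and $R\le R_0$, the last inequality forces $R<R_0$. By continuity, $R<R_0$ for as long as $y\le y_0$. During this time, Eq. (S5) gives $m\ge y/2$.

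For a given $t$, choose $x_0=y_0e^{-\omega t}$. Then $m(t)\ge y_0/2$, so $\mathcal M(t)\ge y_0/2$. ∎

## IV. Mean activity near the percolation threshold

We work under the hypotheses of Theorem 3, and put $\varepsilon=c-1$ and $p_-=\mathbb P(J<0)$. Constants $C$ may depend on $\mu,x_0,\delta$. All estimates hold for sufficiently small $\sigma$, uniformly over the range (7). In that range $\varepsilon\le\sigma\to0$.

### A. The live tree and the choice of scales

Call a node *live* if it has infinitely many descendants, and *dead* otherwise. Let $\mathbb P_*$ and $\mathbb E_*$ denote conditioning on a live root, an event of probability $S$.

We use the standard decomposition of a supercritical branching process [12]. Under $\mathbb P_*$, the tree is a two-type branching process. Its live nodes form a Galton–Watson tree with an offspring law $(b_j)_{j\ge1}$ of mean $c$. Each dead child starts a finite tree with mean offspring $c_*=G'(1-S)<1$. The couplings remain i.i.d. and independent of the tree. For our three families the parameters are as follows.

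- *Poisson:* $b_j=\vartheta^j/[j!(e^\vartheta-1)]$ and $c_*=c-\vartheta$, where $\vartheta=cS=2\varepsilon+O(\varepsilon^2)$.
- *Geometric:* $b_j=\varepsilon^{j-1}/c^j$, $c_*=1/c$ and $S=\varepsilon/c$.
- *Ternary:* $b_j=p_j$ and $S=1$, and there are no dead nodes.

In all cases $S\ge\varepsilon/C$ and $b_{j+1}\le(C\varepsilon)^j$. A node with $k$ children is live with probability at most $kS$, so $\mathbb E_*k^2\le\mathbb Ek^3\le C$.

Let $W$ be the expected total size of the dead branches attached to one live node. In the first two cases, $W\le\mathbb E_*k/(1-c_*)\le C/\varepsilon$ and $b_3\ge\varepsilon^2/C$. In the ternary case, $W=0$ and $b_3=\varepsilon/2$. Hence $(1+W)/b_3\le C\varepsilon^{-1/(2a)}$. Equation (7) gives $p_-\le e^{-\beta/2}\le\varepsilon^{1/(2a)+\delta}$, and therefore

$$(1+W)\,p_-/b_3\le C\varepsilon^\delta. \tag{S6}$$

Let $z_\pm$ be the positive solutions of $z=(\mu\pm r)\tanh z$. Fix $r\in(0,\mu-1)$ so small that $z_+<\tfrac32z_-$. A coupling is *typical* if $|J-\mu|\le r$. A live node is *plain* if it has exactly one live child and the coupling from that child is typical. With $\gamma=r^2/\mu^2<1$,

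$$\mathbb P_*(o\text{ is not plain})\le C\varepsilon+2e^{-\gamma\beta/2}\le C\varepsilon^\gamma.$$

We choose the scales

$$K=\lceil20/\gamma\rceil,\qquad\tau=\varepsilon^{20},\qquad\lambda=\lceil\ln(1/\varepsilon)\rceil,$$

$$L_i=\lambda^{i+1},\qquad n_i=L_1+\dots+L_i,\qquad t_0=\lambda n_K,\qquad D=\lambda t_0,$$

with $n_0=0$. The number $K$ is a constant, so $n_K$, $t_0$ and $D$ are bounded by a fixed power of $\lambda$.

*Layer $i$* consists of the live nodes at depths $n_{i-1},\dots,n_i-1$. Let $T$ be the index of the first layer whose nodes are all plain. Let $N_n$ be the number of live nodes at depth $n$. It is nondecreasing in $n$.

### B. Chains and gates

Assign values $y_w\in[-1,1]$ to the live nodes at depth $n$. For live nodes at smaller depths, compute recursively

$$z_v=\sum_{w\in\partial v,\ w\text{ live}}J_wy_w,\qquad y_v=\tanh z_v.$$

Define $F_n(y)=z_o$. The function $F_n$ is odd. If the couplings involved are positive, it is nondecreasing in each argument.

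**Lemma 2.** *Let $Y(y)$ be the output of this recursion on a single chain of $L\ge\lambda^2$ typical couplings. For some $\kappa_1=\kappa_1(\mu)>0$,*

$$z_-\le Y(1)<2z_-,\qquad0\le Y(1)-Y(\tanh\tau)\le e^{-\kappa_1L}.$$

*Proof.* Comparison with the iterates of $z\mapsto(\mu\pm r)\tanh z$ gives $z_-\le Y(1)\le z_++o(1)$, which proves the first claim.

The map $z\mapsto(\mu-r)\tanh z$ multiplies each $z\in(0,z_-/2]$ by at least a fixed factor greater than one. It also preserves $[z_-/2,\infty)$. After $C\lambda$ steps, the sequences started from $y=\tanh\tau$ and $y=1$ therefore both lie in $[z_-/2,\mu+r]$, and they remain there.

On this interval,

$$\frac{d\ln\tanh z}{d\ln z}=\frac{2z}{\sinh2z}\le\frac{z_-}{\sinh z_-}<1.$$

The logarithm of the ratio of the two sequences contracts by this factor at each of the remaining $L-C\lambda\ge L/2$ steps. ∎

### C. Exceptional events

We exclude four events.

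- $E_1$: either $N_{n_K}>K$ or $T>K$.
- $E_2$: $J_w\notin(0,2\mu)$ for some live $w\neq o$ at depth at most $D$, or for some $w$ in a dead branch attached to a live node at depth less than $D$.
- $E_3$: for some $i\le K$, we have $N_{n_i}\le K$ and $|F_{n_i}(\xi)|<3\tau$ for some vector $\xi$ of signs.
- $E_4$: $\min_{t\le t_0}x_o(t)<2\tau$.

**Lemma 3.** $\mathbb P_*(E_1\cup E_2\cup E_3\cup E_4)\le Q:=CD(1+W)p_-+C\varepsilon^{10}$.

*Proof. Event $E_1$.* List the live nodes in breadth-first order. Their numbers $k_1,k_2,\dots$ of live children, together with the corresponding couplings, are i.i.d.

Suppose $N_{n_K}>K$, and consider the first depth at which $N_n>K$. At most $Kn_K$ live nodes lie at smaller depths, so $\sum_{i\le Kn_K}(k_i-1)\ge K$. Since $\mathbb E_*\varepsilon^{-(k_1-1)/2}\le1+C\sqrt\varepsilon$, Markov's inequality bounds the probability of this by

$$(1+C\sqrt\varepsilon)^{Kn_K}\varepsilon^{K/2}\le2\varepsilon^{10}.$$

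If instead $N_{n_K}\le K$ and $T>K$, then at least $K$ of the first $Kn_K$ nodes are not plain. This has probability at most $(CKn_K\varepsilon^\gamma)^K\le\varepsilon^{10}$.

*Event $E_2$.* The expected number of couplings involved is $\sum_{n<D}c^n(c+W)$. This is at most $CD(1+W)$, because $\varepsilon D\to0$. Each coupling lies outside $(0,2\mu)$ with probability $2p_-$.

*Event $E_3$.* Take independent fair signs $\xi_w$, and put $R_n=\mathbb E_*|F_n(\xi)|^{-1/2}$. The density of $J$ is at most $1/\sigma$, so

$$\sup_b\mathbb E|J+b|^{-1/2}\le C\sigma^{-1/2}.$$

Integrate over the coupling from the first live child of the root, using this bound when there are several live children. Since $|\tanh z|^{-1/2}\le1+|z|^{-1/2}$, we get

$$R_1\le A,\qquad R_{n+1}\le A(1+R_n),\qquad A=\mathbb E|J|^{-1/2}+C\varepsilon\sigma^{-1/2}.$$

Because $\varepsilon\le\sigma$, we have $A\to\mu^{-1/2}<1$. Thus $\sup_nR_n\le C$.

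When $N_{n_i}\le K$, each sign vector has probability at least $2^{-K}$. Markov's inequality therefore gives $\mathbb P_*(E_3)\le CK2^K\sqrt\tau\le C\varepsilon^{10}$.

*Event $E_4\setminus E_2$.* Follow first live children along a path $o=v_0,v_1,\dots,v_D$, and define

$$\zeta_D=x_0,\qquad\zeta_{i-1}=\min\{x_0,\,|J_{v_i}|\tanh\zeta_i\}.$$

Outside $E_2$, all couplings down to depth $D$ are positive, so $x^{[D]}\ge0$. By Eq. (S1), each state is a weighted average of its initial value and its past inputs. Induction along the path gives $x_o^{[D]}(t)\ge\zeta_0$ for all $t$.

The couplings along the path are independent, so

$$\mathbb E_*\zeta_{i-1}^{-1/2}\le x_0^{-1/2}+\mathbb E|J|^{-1/2}\big(1+\mathbb E_*\zeta_i^{-1/2}\big).$$

It follows that $\mathbb E_*\zeta_0^{-1/2}\le C$, and hence $\mathbb P_*(\zeta_0<3\tau)\le C\varepsilon^{10}$. Finally, (S2) and Markov's inequality give

$$\mathbb P_*\Big(\sup_{t\le t_0}|x_o-x_o^{[D]}|>\tau\Big)\le\frac{2(e\ell/\lambda)^D}{S\tau}\le\varepsilon^{10},$$

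where we used $D\ge\lambda^2$. Together these bound the probability of $E_4\setminus E_2$ by $C\varepsilon^{10}$. ∎

### D. Comparison with the dynamics

When $T\le K$, call the live nodes at depth $n_T$ the *frontier*, and write $F=F_{n_T}$. For a frontier node $w$, put $\xi_w(t)=+1$ if $\min_{s\le t}x_w(s)\ge\tau$, and $\xi_w(t)=-1$ otherwise.

**Lemma 4.** *Outside $E_1\cup E_2$, we have $x_o(s)\ge F(\xi(t))-\tau$ for all $t_0\le s\le t$.*

*Proof.* The dead branches attached at depths less than $n_T$ are finite and have positive couplings. Their states are therefore nonnegative.

Delete these branches. Replace each frontier input $\tanh x_w$ by the constant $y_w$, equal to $\tanh\tau$ if $\xi_w(t)=+1$ and to $-1$ otherwise. Call the resulting solution $\tilde x$. All remaining couplings are positive, so induction from the frontier gives $x_o\ge\tilde x_o$ on $[0,t]$.

Each remaining node has at most $K$ children, so its incoming couplings sum to at most $\Lambda=2\mu K$. The values $z_v$ that define $F(y)$ form a stationary solution of the modified system, with $|z_v|\le\Lambda$. Apply (S4) to the maximum of $|\tilde x_v-z_v|$ at each depth. For $s\ge t_0$ this gives

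$$|\tilde x_o(s)-F(y)|\le(x_0+\Lambda)(2\Lambda)^{n_K}e^{-\lambda n_K/2}\le\tau/2.$$

Layer $T$ consists of disjoint chains of $L_T$ typical couplings. By Lemma 2, replacing $y$ by $\xi(t)$ changes the output of each chain by at most $e^{-\kappa_1L_T}$. Each of the $n_{T-1}\le2L_T/\lambda$ remaining levels multiplies the largest error by at most $\Lambda$. Hence

$$|F(\xi(t))-F(y)|\le\Lambda^{2L_T/\lambda}e^{-\kappa_1L_T}\le e^{-\kappa_1\lambda^2/2}\le\tau/2.\qquad∎$$

### E. Error correction

Define the error probability

$$u(t)=\mathbb P_*\Big(\min_{s\le t}x_o(s)<\tau\Big).$$

**Lemma 5.** *If $u(t)\le K^{-2}$, then*

$$\mathbb P_*\Big(\min_{s\le t}x_o(s)<2\tau\Big)\le Q+(1-b_3/4)\,u(t). \tag{S7}$$

*Proof.* Let $\mathcal B$ be the event that $T\le K$, that $N_{n_T}\le K$, and that all live couplings down to depth $n_T$ are positive.

Outside $E_1\cup\dots\cup E_4$, the event $\mathcal B$ holds. There, $F(\xi(t))\ge0$ implies $F(\xi(t))\ge3\tau$. By Lemma 4 and the exclusion of $E_4$, it then implies $x_o\ge2\tau$ on $[0,t]$. The left side of (S7) is therefore at most

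$$Q+\mathbb P_*\big(\mathcal B,\ F(\xi(t))<0\big).$$

The event $\{T=i\}$ is determined by the live tree and its couplings down to depth $n_i$. Condition on these data down to depth $n_T$. They determine $\mathcal B$ and $F$, while the subtrees rooted at the frontier are independent with law $\mathbb P_*$. Thus the $\xi_w(t)$ are conditionally independent, each equal to $-1$ with probability $u=u(t)$.

On $\mathcal B$, the function $F$ is odd and nondecreasing, and there are two cases.

*(a) For some $w$, $F$ is negative when $\xi_w=-1$ and all other signs are $+1$.* By oddness, $F$ is positive when $\xi_w=+1$ and all other signs are $-1$. By monotonicity, $F$ is positive whenever $\xi_w=+1$. The conditional probability of $F<0$ is therefore at most $u$.

*(b) There is no such $w$.* Then $F<0$ requires at least two negative signs. Its conditional probability is at most $K^2u^2/2\le u/2$.

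It remains to show that case (b) occurs often enough. Suppose that the root has exactly three live children, with typical couplings, and that all live nodes at depths $1,\dots,n_2-1$ are plain. This has probability at least

$$b_3(1-C\varepsilon^\gamma)^{3n_2}\ge b_3/2.$$

On this event $T=2$, the event $\mathcal B$ holds, and $F(\xi)=Y_1\xi_1+Y_2\xi_2+Y_3\xi_3$. Lemma 2 gives $Y_i\in[z_-,2z_-)$. Each $Y_i$ is thus smaller than the sum of the other two, which places us in case (b).

Combining the two cases gives $\mathbb P_*(\mathcal B,\,F<0)\le u-(b_3/2)(u/2)$. ∎

*Proof of Theorem 3.* Put $u_*=8Q/b_3$. Equation (S6) and $b_3\ge\varepsilon^2/C$ give

$$u_*\le CD\varepsilon^\delta+C\varepsilon^8\to0.$$

In particular, $u_*\le K^{-2}$.

We claim that $u(t)\le u_*$ for all $t$. The function $u$ is nondecreasing, and $u(0)=0$ because $\tau<x_0$. It is left-continuous because trajectories are continuous. Suppose that $t_1=\sup\{t:u(t)\le u_*\}$ is finite. Then $u(t_1)\le u_*$, and Lemma 5 gives

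$$\lim_{t\downarrow t_1}u(t)\le\mathbb P_*\Big(\min_{s\le t_1}x_o(s)\le\tau\Big)\le Q+(1-b_3/4)u_*=u_*-Q.$$

This contradicts the definition of $t_1$ and proves the claim.

Now consider the event that $E_1\cup E_2$ does not occur, that $T=1$, and that the single frontier node stays at or above $\tau$ forever. Its complement has $\mathbb P_*$-probability at most

$$Q+CL_1\varepsilon^\gamma+u_*=o(1).$$

On this event, Lemmas 2 and 4 give $x_o(t)\ge z_--\tau$ for all $t\ge t_0$. On the complement we use $x_o(t)\ge-\sum_{w\in\partial o}|J_w|$, where the sum has bounded second moment under $\mathbb P_*$. The Cauchy–Schwarz inequality then yields

$$\mathbb E_*x_o(t)\ge z_--o(1)\ge z_-/2\qquad\text{for all }t\ge t_0.$$

If the root is dead, its tree is finite, and $x_o(t)\to0$ by induction from the leaves. Since $|x_o(t)|\le x_0+\sum_{w\in\partial o}|J_w|$, dominated convergence shows that dead roots contribute nothing to $m(t)$ in the limit. Therefore

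$$\liminf_{t\to\infty}m(t)\ge Sz_-/2,$$

which is the theorem with $\kappa=z_-/2$. ∎
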